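\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\QNCz}{\mathsf{QNC}^0}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Rep}{\mathsf{Rep}}

\title{Entanglement can halve the depth of a decoder-only transformer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Give every position of a decoder-only transformer three qubits of a fixed, input-independent state, and let it measure them in single-qubit Pauli bases. Attention stays classical. We show that such \emph{entangled transformers} have an unconditional advantage on decision problems. For every constant $L$, in the non-uniform finite-precision model, we prove the following.
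\begin{enumerate}
\item \textbf{Depth separation.} Some total Boolean function on $n$ tokens is computed with one-sided error by an $L$-layer entangled transformer of width $O(\log n)$. Every classical decoder-only transformer with fewer than $2L$ layers needs width or chain-of-thought length $n^{\Omega(1)}$ to compute it, even with unlimited shared randomness. If the entangled transformer gets two more layers, a constant-depth quantum circuit can prepare its state.
\item \textbf{One round of measurements.} If all measurements happen in the embedding, the same width gap holds, for another total function, against classical transformers with at most $L$ layers.
\end{enumerate}
With a separable state the two models coincide, so both gaps are caused by entanglement.
\end{abstract}

\section{Introduction}

Unconditional quantum advantages are currently provable only when the classical competitor is restricted. For shallow circuits this programme began with Bravyi, Gosset and K\"onig~\cite{BGK}. Arunachalam, Dutt, Krovi and Sengupta~\cite{ADKS} recently proposed language models as the competitor, and compared low-depth quantum circuits with transformers and diffusion language models.

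Their comparison changes two things at once: the architecture and the physics. In their examples the architecture is what matters. The circuits for their hard function use only \textsf{NOT}, \textsf{CNOT} and Toffoli gates, so they are classical reversible circuits. Their hard distribution consists of uniform even-parity blocks, and a classical constant-depth circuit samples such a block as $(r_1\oplus r_2,r_2\oplus r_3,\dots,r_B\oplus r_1)$. To isolate the quantum contribution, we keep the architecture fixed and ask:
\begin{quote}\centering
\emph{Does entanglement let a transformer answer yes/no questions\\ that a deeper and much wider classical transformer cannot?}
\end{quote}

\subsection{Main results}

An \emph{entangled transformer} is a decoder-only transformer whose positions each hold three qubits of a state that is fixed before the prompt is seen. A position may measure each of its qubits once, in a Pauli basis chosen from its current classical data. The \emph{width} is $w=Hdp$, the product of the number of heads, the head dimension and the precision.

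Both models are non-uniform and have arbitrary position-wise maps. The classical model also gets an arbitrary shared random seed, $C$ chain-of-thought (CoT) tokens after the prompt, and $R$ recurrent layers below its top attention layer. Section~\ref{sec:models} has the definitions.

\begin{theorem}\label{thm:main}
For every constant $L\ge1$ there is $\varepsilon>0$ such that, for all large $n$, there are a total function $F_n:\Sigma^n\to\{0,1\}$ over a fixed alphabet and a distribution $\mu_n$ with the following properties.
\begin{enumerate}[(i)]
\item An entangled transformer with $L$ layers, one head, width $O(\log n)$, no CoT and a stabilizer state computes $F_n$. It has one-sided error at most $1/4$, and no error on the support of $\mu_n$.
\item With $L+2$ layers, the same holds for a state prepared from $\ket{0\cdots0}$ by a $\QNCz$ circuit.
\item Every classical decoder-only transformer with at most $2L-1$ attention layers and $w(C+R+1)\le n^{\varepsilon}$ outputs $F_n(x)$ with probability at most $\frac12+2^{-n^\varepsilon}$ for $x\sim\mu_n$.
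\end{enumerate}
\end{theorem}

So at small width no fixed number of additional layers can replace entanglement. The measurements in Theorem~\ref{thm:main} are adaptive. Our second result has the format considered in~\cite{ADKS}: a shallow quantum computation, here with an advice state, followed by classical post-processing.

\begin{theorem}\label{thm:oneshot}
For every constant $L\ge1$ there are $\varepsilon$, $F_n$ and $\mu_n$ for which Theorem~\ref{thm:main}(i) holds with all measurements made in the embedding, and Theorem~\ref{thm:main}(iii) holds with $L$ in place of $2L-1$.
\end{theorem}

The functions are built from graphs and codes that we obtain by the probabilistic method. The exponent $\varepsilon$ depends on $L$ and is very small. Neither theorem gives a single function that is hard at every constant classical depth.

\subsection{Prior works and context}

\begin{enumerate}[(i)]
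\item Chen, Peng and Wu~\cite{CPW} proved the first unconditional polynomial width bounds for multi-layer decoder-only transformers. They introduced a communication model in which players forget the questions they are asked. The functional result of~\cite{ADKS} is a reduction to their theorem, and concerns deterministic transformers without CoT. We use a variant of their model, but not their lower bound.

\item Quantum advantages in sequence modelling were shown in~\cite{GAWCL,AHHG,AG,ZD}. These works treat translation and related tasks with long outputs, and they constrain the memory or communication of the classical model. We treat a one-bit answer, and the classical model keeps and attends to its entire key--value cache. Slote~\cite{Slote} studied whether shallow quantum preprocessing helps with decision problems when the post-processing is in $\mathsf{AC}^0$.

\item Large quantum advantages for total functions in two-party communication were found recently~\cite{Gav,AKLN}. Such bounds do not apply to several attention layers. In the model of~\cite{CPW}, the later of two equally long segments reads the earlier one in a single round.

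\item In multiplayer XOR games the ratio of entangled to classical bias is unbounded~\cite{PG,BV}, although it is bounded for GHZ-type states and a fixed number of players~\cite{PG,BBLV}. Bene Watts et al.~\cite{WHKN} found a perfect strategy that is not of GHZ type. We need a game with a perfect entangled strategy and very small classical bias, of the kind asked for in~\cite{BV,BBBLL}. Lemma~\ref{lem:game} obtains one by grouping the parties of a graph-state Bell inequality~\cite{GTHB}. By itself this game only defeats one attention layer. Our main contribution is a way to compose it so that the gain accumulates.
\end{enumerate}

\subsection{Proof sketch of the functional separation}

Call a bit \emph{hidden at depth $r$} if no short conversation among the segments of the prompt can predict it after $r$ classical layers have run. We construct bits that are hidden at depth $2\ell-2$, but that an entangled transformer holds as a parity of measurement outcomes after $\ell-1$ layers. Parities of outcomes then select later measurements, as in measurement-based computation~\cite{AB}.

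\begin{enumerate}
\item \textbf{A hard sign.} Split a random graph state among $64$ players and give each player its part of a stabilizer, without the sign. The sign is the parity of their measurement outcomes. Classically it is hidden at depth $0$. To prove this, we use the inverse theorem of~\cite{GGMT} to make every classical strategy quadratic, and then rule out quadratic strategies by counting.

\item \textbf{Locking a question.} One more classical layer would let the players read each other's questions. We therefore encode each player's qubits in a quantum code, and mask the physical measurement bases with bits hidden at depth $r$. The logical question is then hidden at depth $r+1$. An entangled transformer removes the masks in one layer. Its tokens never need to learn the logical question, since each measures only its own physical qubits.

\item \textbf{Playing with locked questions.} We write the $64$ locked questions in order of decreasing length. After $r+2$ classical layers a player may know its own question. However, it has only consulted the depth-$(r+1)$ states of earlier players. We turn this observation into a reduction that replaces the players, one at a time, by players who communicate nothing. Hence the sign is hidden at depth $r+2$.

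\item \textbf{Iterating.} Steps 2 and 3 cost the entangled transformer one layer and the classical transformer two. All correlations are exponentially small, so we can afford to sum over every possible CoT transcript.
\end{enumerate}

\subsection{Outlook and further directions}
\begin{enumerate}
\item \textbf{Beyond a factor of two.} Can a fixed number of entangled layers beat every constant number of classical layers?
\item \textbf{One round of measurements.} Does the factor two survive if all measurements are made in the embedding?
\item \textbf{Parameters.} Can the graphs be made explicit, and can the CoT bound be raised to $n^{1-o(1)}$ for $L\ge2$?
\end{enumerate}

\textbf{Final remarks.} These are asymptotic statements about expressive power. They say nothing about training, noise or natural language.

\section{Preliminaries and Background}

\paragraph{Notation.} Logarithms are in base $2$, and $|\lambda|$ is the Hamming weight of $\lambda$. A matrix in characteristic $2$ is \emph{alternating} if it is symmetric with zero diagonal. The \emph{polarization} of a quadratic polynomial $Q$ over $\F$ is the alternating form $Q(u+v)+Q(u)+Q(v)+Q(0)$. If it has rank $k$, then $|\E(-1)^Q|\le2^{-k/2}$.

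\paragraph{Uniformity norm.} We use two facts about the Gowers norm $\|\cdot\|_{U^3}$ on $\F^m$. First, if $|g_k|\le1$ and $g_k$ does not depend on $v_k$, then three applications of Cauchy--Schwarz give, for every fixed $v_0$,
\begin{equation}\label{eq:box}
\Big|\E_{v_1,v_2,v_3}f(v_0+v_1+v_2+v_3)\,g_1g_2g_3\Big|\le\|f\|_{U^3}.
\end{equation}
The second is the inverse theorem of Gowers, Green, Manners and Tao.

\begin{theorem}[{\cite[Corollary 1.6]{GGMT}}]\label{thm:ggmt}
There are absolute constants $c_0,C_0>0$ with the following property. If $f:\F^m\to\mathbb C$ satisfies $|f|\le1$ and $\|f\|_{U^3}\ge\delta$, then $|\E f\cdot(-1)^Q|\ge c_0\delta^{C_0}$ for some polynomial $Q:\F^m\to\F$ of degree at most $2$.
\end{theorem}

\subsection{Circuits, states and codes}

A $\QNCz$ circuit has constant depth and one- and two-qubit gates. For $v=(u,u')\in\F^{m}\times\F^m$, let $P(v)=i^{|u\wedge u'|}X^uZ^{u'}$. This is a tensor product of the matrices $I,X,Y,Z$.

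For a stabilizer state $\psi$, the expectation $\langle\psi|P(v)|\psi\rangle$ is $0$ or $\pm1$. Suppose we measure each qubit in the basis named by $v$, recording $0$ for $I$. If the expectation is $(-1)^\rho$, the outcomes have parity $\rho$. If it is $0$, their parity is uniform.

For an alternating $N\times N$ matrix $\Gamma$ over $\F$, put $q(u)=\sum_{j<k}\Gamma_{jk}u_ju_k$. The \emph{graph state} is $\ket\Gamma=2^{-N/2}\sum_z(-1)^{q(z)}\ket z$. Since $q(z+u)=q(z)+q(u)+z^\top\Gamma u$, we have
\begin{equation}\label{eq:sign}
P(u,\Gamma u)\ket\Gamma=\chi(u)\ket\Gamma,\qquad \chi(u)=i^{|u\wedge\Gamma u|}(-1)^{q(u)}\in\{\pm1\}.
\end{equation}

A stabilizer code with $b$ logical and $m$ physical qubits is given by an isotropic subspace $\mathcal S\le\F^{2m}$ of dimension $m-b$. It has a Clifford encoding isometry $\Enc$. Each $v\in\F^{2b}$ corresponds to a coset $\Rep(v)$ of $\mathcal S$, and
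\begin{equation}\label{eq:logical}
P(y)\,\Enc=c(y)\,\Enc\,P(v)\quad\text{for }y\in\Rep(v),\qquad c(y)\in\{\pm1\}.
\end{equation}
Let $\mathcal S^\circ$ be the annihilator of $\mathcal S$ under the ordinary dot product. We need a case of the quantum Gilbert--Varshamov bound~\cite{CRSS}.

\begin{lemma}\label{lem:code}
For $m\ge2b$ there is such a code in which every nonzero $\lambda\in\mathcal S^\circ$ has $|\lambda|>m/20$.
\end{lemma}
\begin{proof}
Choose $\mathcal S$ uniformly. The symplectic group acts transitively on nonzero linear functionals. So a given $\lambda\ne0$ lies in $\mathcal S^\circ$ with probability $(2^{m+b}-1)/(2^{2m}-1)\le2^{-m/2}$. By the binary entropy bound, at most $2^{0.34m}$ strings of length $2m$ have weight at most $m/20$. A union bound finishes the proof.
\end{proof}

\subsection{Transformer models}\label{sec:models}

\paragraph{Classical transformers.} Position $i$ starts in a state $h_i^0$, which is an arbitrary function of $i$ and the token $x_i$. A state consists of $Hd$ numbers of $p\ge\log n$ bits each. In attention layer $\ell$, each of the $H$ heads computes
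\[
\frac{\sum_{j\le i}a_{ij}\,\mathbf Vh_j^{\ell-1}}{\sum_{j\le i}a_{ij}}\in\mathbb R^d,\qquad a_{ij}=\exp\langle\mathbf Qh_i^{\ell-1},\mathbf Kh_j^{\ell-1}\rangle.
\]
The weights $a_{ij}$ and the value vectors are rounded to $p$-bit fixed point, and the sums are exact. The new state $h_i^\ell$ is an arbitrary function of $\ell$, $i$, $h_i^{\ell-1}$ and the head outputs.

A \emph{recurrent layer} passes a $w$-bit carry from left to right. Each position updates its state and the carry by an arbitrary function of the two. We allow $R$ such layers, anywhere below the top attention layer.

After the prompt, the model generates at most $C$ tokens autoregressively, and its answer is read from the last position. All maps may depend on a shared random seed of any length that is independent of the input. The seed includes the coins used to sample CoT tokens.

\paragraph{Entangled transformers.} Here $C=R=0$, and each position holds three qubits of a state that depends only on $n$. The embedding and the position-wise maps may measure these qubits, each at most once, in Pauli bases determined by their arguments. They may use the outcomes to form the new state.

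If the quantum state is a mixture of products of single-qubit states, then a shared seed can select the product and supply the measurement coins. The result is a classical transformer of the same depth and width.

\subsection{Lower bounds via communication complexity}

We adapt the autoregressive model of~\cite{CPW}. Divide the input into consecutive \emph{segments} of lengths $n_1,\dots,n_g$. The initial state $S_j^0$ of player $j$ is segment $j$.

In round $t$ of a protocol with \emph{bandwidth} $W$, player $j$ adaptively asks at most $Wn_j$ yes/no questions. Each question concerns the state $S_i^{t-1}$ of one earlier player $i<j$. Then $S_j^t$ consists of $S_j^{t-1}$ and the answers. Being asked a question does not change a player's state.

An \emph{$(r,W)$-test} is a function of the input of the form
\[
T=\prod_{j=1}^gB_j(S_j^r),\qquad B_j\text{ taking values in }[-1,1],
\]
for some deterministic protocol of bandwidth $W$. A function $\rho$ with values in $\F^M$ is \emph{$(r,W,K)$-hidden} under a distribution $\mu$ if
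\[
\big|\E_\mu(-1)^{\lambda\cdot\rho}\,T\big|\le2^{-K}\qquad\text{for every nonzero }\lambda\in\F^M\text{ and every }(r,W)\text{-test }T.
\]

\begin{lemma}\label{lem:split}
Split the input as $(U,V)$ at a segment boundary, where $V$ has $n_V$ tokens. Write an $(r,W)$-test as $T'(U)\,T''(U,V)$, where $T'$ collects the factors of the players in $U$ and $T''$ collects the others.
\begin{enumerate}[(a)]
\item For fixed $U$, the function $T''(U,\cdot)$ is an $(r,W)$-test on $V$.
\item If $r\ge1$, then for fixed $V,\tilde V$, the function $T''(\cdot,V)\,T''(\cdot,\tilde V)$ is a sum of at most $2^{2rWn_V}$ functions, each an $(r-1,W)$-test on $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
The states of the players in $U$ depend only on $U$. If $U$ is fixed, the other players can answer their own questions about those states. This gives (a).

For (b), sum over the lists of all answers received by the later players in the two runs. There are at most $2^{2rWn_V}$ lists. A list determines the questions asked and the values of both copies of $T''$. Whether its answers about players in $V$ or $\tilde V$ are consistent does not depend on $U$. Whether its answers about a player $i$ in $U$ are correct is a function of $S_i^{r-1}$. So each list contributes a constant in $[-1,1]$ times a product of indicators of the states $S_i^{r-1}$.
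\end{proof}

\begin{lemma}\label{lem:sim}
Fix a division into $g$ segments, and fix the seed of a classical transformer with at most $D$ attention layers. Its $\pm1$-valued answer is a sum of at most $2^{O(gwD(C+R+1))}$ functions, each a $(D-1,O(gw))$-test.
\end{lemma}
\begin{proof}
First let $R=0$. In round $t$, each player computes layer $t$ at its own positions. For each position and head, it asks every earlier player for that segment's contribution to the numerator and the denominator. This takes $O(gw)$ bits per position.

It remains to compute the top layer at the last prompt position, and all layers at the CoT positions. These read only prompt states from layers below the top one. An outside observer can therefore compute the answer with $O(gwD(C+1))$ adaptive questions about the states $S_j^{D-1}$. The indicator of each transcript, multiplied by the answer for that transcript, is a test.

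If $R>0$, also sum over the at most $2^{gwR}$ values of the carries that leave the segments. For each value, run the protocol with those carries hard-wired. Let each player multiply its factor by the indicator that its outgoing carries equal the hard-wired ones. By induction from left to right, only the true value passes all these checks.
\end{proof}

\section{Functional separation: entangled versus classical transformers}

\subsection{Candidate function}

Let $s=120$. A token consists of two pairs $(z_e,\alpha_e)\in\F\times\F^s$, one for each of the two bits $e$ that name a single-qubit Pauli. Thus $\Sigma=\F^{2(s+1)}$.

A \emph{gadget} is a set of positions together with a stabilizer state that has one qubit per position. Each position in a gadget of level $\ell\ge2$ has $2s$ \emph{children}. These are gadgets of level $\ell-1$ that lie to its left. Positions in level-$1$ gadgets have no children. Distinct gadgets are disjoint, and each gadget has at most one parent position. A \emph{level-$\ell$ cascade} consists of $M$ gadgets of level $\ell$, called its \emph{roots}, and all their descendants.

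On a given input, each gadget has a \emph{value} in $\{0,1,\bot\}$. If any of its positions has a child of value $\bot$, its value is $\bot$. Otherwise, define its \emph{basis string} $y$ by
\begin{equation}\label{eq:mask}
y_e=z_e\quad\text{at level }1,\qquad y_e=z_e+\alpha_e\cdot\rho_e\quad\text{at higher levels}.
\end{equation}
Here the $2s$ children of a position are divided equally between its two bits $e$, and $\rho_e\in\F^s$ lists the values of those assigned to $e$. If $P(y)$ has expectation $(-1)^\rho$ in the gadget's state, the value is $\rho$. If the expectation is $0$, the value is $\bot$.

An input is \emph{valid} if no gadget has value $\bot$. For a cascade with one root, our function is
\[
F(x)=1\iff\text{the root has value }0.
\]
This function is total. We choose the states and the layout in Section~\ref{sec:lower}.

\subsection{Quantum upper bound}

One attention head can compute the following \emph{addressed sum}. Every position has an integer key address $k_j$ and an integer query address $k_i'$. Both are at most $\mathrm{poly}(n)$ and independent of the input. Position $i$ wants the sum of vectors in $\{0,1\}^{O(1)}$ held by the positions $j\le i$ with $k_j=k'_i$. A position that wants nothing sets $k_i'=k_i$.

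Use the score $-\beta(k_i'-k_j)^2$, which is an inner product in dimension $3$. For a suitable $\beta=O(\log n)$ and $p=O(\log n)$, the head returns the average over the matching positions to within $1/(4n)$. The number of matching positions is known, so the position-wise map recovers the exact sum.

\begin{lemma}\label{lem:upper}
For every level-$L$ cascade with one root, an $L$-layer entangled transformer with one head and width $O(\log n)$ computes $F$. It is always correct on valid inputs, and it accepts an invalid input with probability at most $1/4$.
\end{lemma}
\begin{proof}
Distribute three copies of each gadget's state. Level-$1$ positions measure their three qubits in the embedding, in the basis named by their token.

In layer $\ell<L$, each level-$\ell$ position addresses its three outcomes to the parent of its gadget. It uses three coordinates reserved for that child. The parent thus obtains three parities for each child. It raises a flag if they disagree for some child. It then uses the first parity of each child in~\eqref{eq:mask}, and measures its own three qubits in the resulting basis.

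In layer $L$, the last position counts all flags and sums the root's outcomes in each copy. It accepts if there is no flag and all three sums are even.

On a valid input, induction on the level shows that every parity equals the value of its gadget. On an invalid input, take a gadget of lowest level with value $\bot$. It is measured in its true basis string, so its three parities are independent and uniform. If it is the root, the transformer accepts with probability at most $1/8$. Otherwise its parent raises a flag with probability at least $3/4$.
\end{proof}

The next lemma uses the poor man's cat states of~\cite{WKST}.

\begin{lemma}\label{lem:qnc}
Suppose the cascade has $n_0$ positions and is preceded by at least $9n_0^2$ positions whose tokens $F$ ignores. Then Lemma~\ref{lem:upper} holds with $L+2$ layers and a state prepared in $\QNCz$.
\end{lemma}
\begin{proof}
Every stabilizer state is a graph state up to single-qubit Clifford gates~\cite{VDD}. Such gates only relabel Pauli bases and outcomes, and so do known $Z$ errors. It therefore suffices to supply a given graph state on $3n_0$ vertices, up to $Z$ errors that their owners know after two layers.

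For a vertex $v$, prepare qubits $v_0,\dots,v_{\deg v}$ in $\ket+$. For $k\ge1$, compute $v_{k-1}\oplus v_k$ into an ancilla. Assign to each edge $vv'$ its own pair of qubits $v_k,v'_{k'}$ with $k,k'\ge1$, and apply a controlled-$Z$ to the pair. This circuit has constant depth.

Give $v_0$ to the owner of $v$. Give the $k$-th ancilla of $v$ and the partner qubit $v'_{k'}$ to a prefix position $(v,k)$, placing these positions in increasing order of $k$. In the embedding, this position measures the ancilla in the $Z$ basis, with outcome $d_{v,k}$. It measures $v'_{k'}$ in the $X$ basis, with outcome $o_{v',k'}$.

Let $r_{v,k}=d_{v,1}+\dots+d_{v,k}$. When $v_0$ has value $z_v$, the qubit $v_k$ has value $z_v+r_{v,k}$. Hence the amplitude of $z$ on the remaining qubits is proportional to $-1$ raised to
\[
\sum_{\text{edges}}(z_v+r_{v,k})(z_{v'}+r_{v',k'})+\sum_{v,k}o_{v,k}(z_v+r_{v,k}).
\]
This is the desired graph state with $Z$ errors. The error on $v'$ is the parity of $r_{v,k}+o_{v',k'}$ over the edges at $v'$. One addressed sum gives $r_{v,k}$ to position $(v,k)$, and a second delivers the errors to their owners.
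\end{proof}

\subsection{Lower bound: important lemmas}

\subsubsection{The sign of a random stabilizer}

Let $N=64b$, and divide the vertices of a graph $\Gamma$ into $64$ blocks of size $b$. Let $\pi_au\in\F^{2b}$ be the restriction of $(u,\Gamma u)$ to block $a$.

\begin{lemma}\label{lem:game}
There are absolute constants $\gamma,b_0>0$ such that for every $b\ge b_0$ some $\Gamma$ satisfies
\[
\Big|\E_{u\in\F^N}\chi(u)\prod_{a=1}^{64}f_a(\pi_au)\Big|\le2^{-\gamma b}\qquad\text{for all }f_a:\F^{2b}\to\mathbb C\text{ with }|f_a|\le1.
\]
\end{lemma}
\begin{proof}
We first show that a uniformly random $\Gamma$ has the following two properties with probability $1-o(1)$.
\begin{enumerate}
\item[(G1)] For any $22$ blocks, the corresponding maps $\pi_a$ are jointly surjective.
\item[(G2)] For all quadratic polynomials $Q_a$, the polarization of $q+\sum_aQ_a\circ\pi_a$ has rank more than $2b$.
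\end{enumerate}

\emph{Property (G1).} It suffices that the $22b\times42b$ submatrix of $\Gamma$ joining these blocks to the others has full row rank. This fails with probability at most $2^{-20b}$, and there are at most $2^{64}$ choices of blocks.

\emph{Property (G2).} The polarization has the form
\[
\Phi(\Gamma)=\Gamma+A+E\Gamma+\Gamma E^\top+\Gamma A'\Gamma,
\]
where $A,E,A'$ are block diagonal and $A,A'$ are alternating. There are $2^{64b(2b-1)}\le2^{N^2/32}$ such triples. Fix one.

Put $h=N/2$. Every alternating form on $\F^N$ vanishes on some subspace of dimension $h$. So there are an $N\times h$ matrix $J$ with $J^\top A'J=0$ and a matrix $J'$ with $J'J=I$. Sample $\Gamma$ as $\Gamma_0+J\Theta J^\top$, where $\Gamma_0$ and $\Theta$ are independent uniform alternating matrices, and fix $\Gamma_0$. The term quadratic in $\Theta$ vanishes, and
\[
J'\Phi(\Gamma)J'^\top=J'\Phi(\Gamma_0)J'^\top+\Theta+G\Theta+\Theta G^\top,\qquad G=J'(E+\Gamma_0A')J.
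\]

We bound the rank of the linear map $\Theta\mapsto\Theta+G\Theta+\Theta G^\top$ on alternating matrices. We may work over the algebraic closure. Take a basis $e_1,\dots,e_h$ in which $G$ is triangular, with eigenvalues $\xi_1,\dots,\xi_h$. In the basis $e_je_k^\top+e_ke_j^\top$ ($j<k$), ordered by $j+k$, the map is triangular with diagonal entries $1+\xi_j+\xi_k$. The pairs with $\xi_j+\xi_k=1$ form a bipartite graph, since an odd cycle would give $0=1$. So there are at most $h^2/4$ of them, and the rank is at least
\[
\binom h2-\frac{h^2}4=\frac{N^2}{16}-\frac N4.
\]

An alternating $h\times h$ matrix over $\F$ of rank at most $2b$ is a sum of $b$ matrices $vv'^\top+v'v^\top$. There are thus at most $2^{2bh}=2^{N^2/64}$ of them. A union bound over these matrices and over the triples shows that (G2) fails with probability at most
\[
2^{N^2/32}\cdot2^{N^2/64}\cdot2^{-N^2/16+N/4}=2^{-N^2/64+N/4}.
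\]

\emph{Control by the $U^3$ norm.} Fix $\Gamma$ with both properties. The factor $i^{|u\wedge\Gamma u|}$ in~\eqref{eq:sign} is a product over blocks, so we absorb it into the $f_a$. It remains to bound
\[
\Lambda(f_1,\dots,f_{64})=\E_u(-1)^{q(u)}\prod_af_a(\pi_au).
\]
We claim that $|\Lambda|\le\|f_a\|_{U^3}$ for each $a$. This is the generalized von Neumann argument~\cite{GT}. Divide the other $63$ blocks into three groups of $21$. By (G1), there are linear maps $\iota_1,\iota_2,\iota_3:\F^{2b}\to\F^N$ such that $\pi_a\iota_k$ is the identity and $\pi_{a'}\iota_k=0$ for $a'$ in group $k$.

Replace $u$ by $u+\iota_1v_1+\iota_2v_2+\iota_3v_3$, with $v_1,v_2,v_3$ uniform, and fix $u$. Every factor $f_{a'}$ with $a'\ne a$ omits some $v_k$. So does every monomial of $q$, because $q$ is quadratic. The claim follows from~\eqref{eq:box}.

\emph{Making the strategies quadratic.} We use a standard dual-function argument, called stashing in~\cite{Man}. Suppose $|\Lambda|\ge\delta$. The vector $\pi_au$ is uniform by (G1). Set
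\[
\Psi(v)=\E\Big[(-1)^{q(u)}\prod_{a'\ne a}f_{a'}(\pi_{a'}u)\ \Big|\ \pi_au=v\Big].
\]
Then $|\Psi|\le1$ and $\Lambda=\E f_a\Psi$, so $\E|\Psi|^2\ge\delta^2$. Applying the claim with $\overline\Psi$ in place of $f_a$ gives $\|\Psi\|_{U^3}\ge\delta^2$. By Theorem~\ref{thm:ggmt}, we can replace $f_a$ by some $(-1)^{Q_a}$ and keep $|\Lambda|\ge c_0\delta^{2C_0}$.

After doing this for all $64$ players, we have $|\Lambda|\ge c_1\delta^{C_1}$ for absolute constants $c_1,C_1>0$. On the other hand, (G2) now gives $|\Lambda|\le2^{-b}$. Hence $\delta\le2^{-b/(2C_1)}$ for large $b$.
\end{proof}

We will use $M$ independent copies of this game. Let $\mathbf u=(u^1,\dots,u^M)$ be uniform, and put
\[
\sigma_a=(\pi_au^1,\dots,\pi_au^M),\qquad\chi_\lambda(\mathbf u)=\prod_{t:\lambda_t=1}\chi(u^t).
\]
If $\lambda\ne0$, choose $t$ with $\lambda_t=1$ and fix all other copies. Lemma~\ref{lem:game} then gives
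\begin{equation}\label{eq:copies}
\Big|\E\chi_\lambda(\mathbf u)\prod_{a=1}^{64}f_a(\sigma_a)\Big|\le2^{-\gamma b}\qquad\text{whenever }|f_a|\le1.
\end{equation}

\subsubsection{Gaining one round}

The next lemma duplicates a player by Cauchy--Schwarz, as in the discrepancy method of Babai, Nisan and Szegedy~\cite{BNS}.

\begin{lemma}\label{lem:round}
Let $\rho(X)$ be $(r,W,K)$-hidden. Append an independent random segment $Y$ with $n_Y$ tokens, and let $\tilde Y$ be an independent copy of it. For any functions $\phi,\eta$ of $Y$ and any $(r+1,W)$-test $T$,
\[
\big|\E(-1)^{\phi(Y)+\eta(Y)\cdot\rho(X)}\,T\big|^2\le\Pr[\eta(Y)=\eta(\tilde Y)]+2^{2(r+1)Wn_Y-K}.
\]
\end{lemma}
\begin{proof}
Write $T=T'(X)T''(X,Y)$. By Cauchy--Schwarz in $X$, the left side is at most
\[
\E_{Y,\tilde Y}\Big|\E_X(-1)^{(\eta(Y)+\eta(\tilde Y))\cdot\rho(X)}\,T''(X,Y)\,T''(X,\tilde Y)\Big|.
\]
If $\eta(Y)=\eta(\tilde Y)$, bound the inner expectation by $1$. Otherwise, expand the product by Lemma~\ref{lem:split}(b) and apply the hypothesis to each $(r,W)$-test.
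\end{proof}

\subsection{Proof of the classical lower bound}\label{sec:lower}

\begin{theorem}\label{thm:hide}
For each $\ell\ge1$ there are an integer $g_\ell$ and a polynomial $p_\ell$ with the following property. For all integers $M,W,K\ge1$, there is a level-$\ell$ cascade with $M$ roots, $g_\ell$ segments and at most $p_\ell(M+W+K)$ tokens, whose vector of root values is $(2\ell-2,W,K)$-hidden under some distribution on valid inputs.
\end{theorem}

We prove this by induction on $\ell$. For $\ell=1$, take $b=\lceil\max(b_0,K/\gamma)\rceil$ and let every root carry the state $\ket\Gamma$ of Lemma~\ref{lem:game}. There are $64$ segments, and segment $a$ holds block $a$ of every root. Its tokens spell out $\sigma_a$, with all $\alpha_e=0$. A $(0,W)$-test is a product of functions of the $\sigma_a$, so~\eqref{eq:copies} proves the claim.

Now let $\ell\ge2$ and $r=2\ell-2$. By induction, level-$(\ell-1)$ cascades can hide their values from $(r-2,W)$-tests. All polynomials below may depend on $\ell$.

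\subsubsection{Step 1: Locking a question}

A \emph{lock} is a string $Z=(X,Y)$. The part $Y$ is one segment, made of $M$ groups of $m$ tokens. The part $X$ is an input to a level-$(\ell-1)$ cascade with $2sMm$ roots, and these roots are the children of the positions of $Y$. When $X$ is valid, \eqref{eq:mask} defines basis strings $y=(y^1,\dots,y^M)$, one for each group. Masking by inner products in this way is familiar from leakage-resilient storage~\cite{DDV}.

\begin{lemma}\label{lem:lock}
For all integers $b,M,W,K'\ge1$ there are a lock of length $\mathrm{poly}(b+M+W+K')$, a code with $b$ logical and $m$ physical qubits, a distribution $\nu_*$, and distributions $\nu_\sigma$ for $\sigma=(\sigma^1,\dots,\sigma^M)\in(\F^{2b})^M$, such that:
\begin{enumerate}[(a)]
\item under $\nu_\sigma$, the string $X$ is valid and $y^t\in\Rep(\sigma^t)$ for all $t$;
\item $|\E_{\nu_\sigma}T-\E_{\nu_*}T|\le2^{-K'}$ for every $\sigma$ and every $(r-1,W)$-test $T$.
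\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=2b+M+K'+2$ and take the code of Lemma~\ref{lem:code}. By induction, choose the cascade and the distribution of $X$ so that its root values $\rho$ are $(r-2,W,K'')$-hidden, where
\[
K''=2(r-1)WMm+4Mm+2K'+2.
\]
Under $\nu_*$, the segment $Y$ is uniform and independent of $X$. Under $\nu_\sigma$, choose $X$ in the same way, choose the $\alpha_e$ uniformly, and choose each $y^t$ uniformly in $\Rep(\sigma^t)$, all independently. Then set $z_e=y_e+\alpha_e\cdot\rho_e$. This gives (a).

Under $\nu_*$, the string $y$ is uniform and independent of $(X,\alpha)$. So the density of $\nu_\sigma$ with respect to $\nu_*$ is $\sum_{\lambda\in(\mathcal S^\circ)^M}\pm(-1)^{\lambda\cdot y}$, in which the term $\lambda=0$ equals $1$. Therefore
\[
|\E_{\nu_\sigma}T-\E_{\nu_*}T|\le\sum_{0\ne\lambda\in(\mathcal S^\circ)^M}\big|\E_{\nu_*}(-1)^{\lambda\cdot y}\,T\big|.
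\]
Apply Lemma~\ref{lem:round} with $\phi(Y)=\lambda\cdot z$ and $\eta(Y)=(\lambda_e\alpha_e)_e$. The collision probability of $\eta$ is $2^{-s|\lambda|}$. So the term for $\lambda$ is at most
\[
2^{-s|\lambda|/2}+2^{-2Mm-K'-1}.
\]
There are at most $2^{2Mm}$ terms, so the second summands total at most $2^{-K'-1}$. For a single code block, Lemma~\ref{lem:code} and $s=120$ give
\[
\sum_{0\ne\lambda\in\mathcal S^\circ}2^{-s|\lambda|/2}\le2^{2m}\cdot2^{-3m}=2^{-m}.
\]
Hence the first summands total at most $(1+2^{-m})^M-1\le2M\cdot2^{-m}\le2^{-K'-1}$. This proves (b).
\end{proof}

\subsubsection{Step 2: Assembling the cascade}

Put $\kappa=2^{64}(K+1)$ and $b=\lceil\max(b_0,\kappa/\gamma)\rceil$, and take $\Gamma$ from Lemma~\ref{lem:game}. The input is a concatenation $Z_1\cdots Z_{64}$ of locks $Z_a=(X_a,Y_a)$.

We choose the locks from right to left. Let $n_{>a}$ be the total length of the locks after $Z_a$. Obtain lock $a$, its encoding $\Enc_a$ and its distributions $\nu^a_\sigma,\nu^a_*$ from Lemma~\ref{lem:lock} with
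\begin{equation}\label{eq:security}
K'=\kappa+2rWn_{>a}.
\end{equation}
The total length is bounded by a composition of $64$ polynomials, so it is polynomial in $M+W+K$. There are $g_\ell=64(g_{\ell-1}+1)$ segments.

Root $t$ consists of the $t$-th group of every $Y_a$, and its state is $(\bigotimes_a\Enc_a)\ket\Gamma$. To sample an input, choose $\mathbf u$ uniformly and then draw $Z_a\sim\nu^a_{\sigma_a}$ independently for each $a$.

By~\eqref{eq:sign} and~\eqref{eq:logical}, this input is valid. Fix $\lambda\ne0$. The same two equations show that the vector $\rho$ of root values satisfies
\begin{equation}\label{eq:value}
(-1)^{\lambda\cdot\rho}=\chi_\lambda(\mathbf u)\prod_{a=1}^{64}c_a(Z_a).
\end{equation}
Here $c_a(Z_a)=\pm1$ is the product, over $t$ with $\lambda_t=1$, of the signs $c(y^t)$ in lock $a$.

\subsubsection{Step 3: Removing the locks one at a time}

For $1\le a\le65$, define
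\[
\Delta_a=\sup\Big|\E\Big[\chi_\lambda(\mathbf u)\prod_{j<a}f_j(\sigma_j)\prod_{j\ge a}c_j(Z_j)\cdot T(Z_a,\dots,Z_{64})\Big]\Big|.
\]
The supremum is over functions $f_j$ with values in $[-1,1]$ and $(r,W)$-tests $T$ on $Z_a\cdots Z_{64}$. For $a=65$ we set $T=1$. By~\eqref{eq:value}, our goal is $\Delta_1\le2^{-K}$. By~\eqref{eq:copies}, we know that $\Delta_{65}\le2^{-\kappa}$.

\begin{lemma}\label{lem:remove}
For $1\le a\le64$, we have $\Delta_a^2\le\Delta_{a+1}+2^{-\kappa}$.
\end{lemma}
\begin{proof}
Fix the $f_j$ and $T$, and let $I$ be the expectation in the definition of $\Delta_a$. Put $V=Z_{a+1}\cdots Z_{64}$ and write $T=T'(Z_a)T''(Z_a,V)$, with $T''=1$ if $a=64$. For every $\sigma$ and every string $Z$, define
\[
\Psi(\sigma,Z)=\E\Big[\chi_\lambda(\mathbf u)\prod_{j<a}f_j(\sigma_j)\prod_{j>a}c_j(Z_j)\cdot T''(Z,V)\ \Big|\ \sigma_a=\sigma\Big]\in[-1,1].
\]
Given $\sigma_a$, the lock $Z_a$ is independent of $(\mathbf u,V)$. Hence
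\[
I=\E_\sigma\E_{Z\sim\nu^a_\sigma}c_a(Z)\,T'(Z)\,\Psi(\sigma,Z),\qquad\text{and so}\qquad I^2\le\E_\sigma\E_{Z\sim\nu^a_\sigma}\Psi(\sigma,Z)^2.
\]
This step has removed $T'$, the only factor that reads the round-$r$ states of lock $a$.

Fix $\sigma$. The function $\Psi(\sigma,\cdot)^2$ is an average of functions $\theta\,T''(\cdot,V)\,T''(\cdot,\tilde V)$, where $V,\tilde V$ are fixed strings and $\theta\in[-1,1]$ is a constant. By Lemma~\ref{lem:split}(b), each of these is a sum of at most $2^{2rWn_{>a}}$ functions that are $(r-1,W)$-tests on lock $a$. By Lemma~\ref{lem:lock}(b) and~\eqref{eq:security}, replacing $\nu^a_\sigma$ by $\nu^a_*$ changes the expectation by at most $2^{-\kappa}$. Since $\nu^a_*$ does not depend on $\sigma$, we obtain
\[
I^2\le\E_{Z\sim\nu^a_*}\E_\sigma\Psi(\sigma,Z)^2+2^{-\kappa}.
\]

Now fix $Z$ and define $f_a=\Psi(\cdot,Z)$. Expanding the other copy of $\Psi$ gives
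\[
\E_\sigma\Psi(\sigma,Z)^2=\E\Big[\chi_\lambda(\mathbf u)\prod_{j\le a}f_j(\sigma_j)\prod_{j>a}c_j(Z_j)\cdot T''(Z,V)\Big].
\]
By Lemma~\ref{lem:split}(a), $T''(Z,\cdot)$ is an $(r,W)$-test on $V$. So this expression is at most $\Delta_{a+1}$.
\end{proof}

Downward induction on $a$ gives $\Delta_a\le2\cdot2^{-\kappa/2^{65-a}}$. In particular $\Delta_1\le2^{-K}$. This proves Theorem~\ref{thm:hide}.\qed

\subsubsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lfloor n^{2\varepsilon}\rfloor$. Apply Theorem~\ref{thm:hide} with $\ell=L$, $M=1$, $W=k$ and $K=2k$. If $\varepsilon$ is small enough in terms of $L$, the length $n_0$ of the cascade satisfies $10n_0^2\le n$ for large $n$. Prepend $n-n_0$ positions, which $F_n$ ignores and $\mu_n$ fills with a fixed symbol. Parts (i) and (ii) are Lemmas~\ref{lem:upper} and~\ref{lem:qnc}.

For (iii), fix the seed and treat the prefix as one more segment. Since $L$ and $g_L$ are constants and $w(C+R+1)\le n^\varepsilon$, Lemma~\ref{lem:sim} writes the answer as a sum of at most $2^k$ functions, each a $(2L-2,k)$-test. The prefix is fixed, so by Lemma~\ref{lem:split}(a) these are tests on the cascade itself. Each has correlation at most $2^{-2k}$ with $(-1)^{F_n}$. The success probability is therefore at most $\frac12+2^{-k}\le\frac12+2^{-n^\varepsilon}$. Averaging over the seed completes the proof.
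\end{proof}

\subsection{One round of measurements}

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
Keep level $1$, and replace each higher level by a classical one. We show by induction that, with polynomially many tokens, level $\ell$ provides $M$ values that are $(\ell-1,W,K)$-hidden. The case $\ell=1$ is Theorem~\ref{thm:hide}.

For $\ell\ge2$, let $m=2K+1$. Take a level-$(\ell-1)$ string $X$ with $Mm$ values $\rho_{t,e}$ that are $(\ell-2,W,K'')$-hidden, where $K''=2(\ell-1)WMm+2K+1$. Append one segment of $Mm$ tokens. Each carries a uniform bit $\alpha_{t,e}$, and the rest of the token is fixed and ignored. The new values are
\[
\rho'_t=\sum_{e=1}^m\alpha_{t,e}\,\rho_{t,e},
\]
with $\rho'_t=\bot$ if some $\rho_{t,e}=\bot$. For $\lambda\ne0$, apply Lemma~\ref{lem:round} with $\eta(Y)=(\lambda_t\alpha_{t,e})_{t,e}$. The squared correlation of $(-1)^{\lambda\cdot\rho'}$ with any $(\ell-1,W)$-test is at most $2^{-m}+2^{-2K-1}=2^{-2K}$. This completes the induction.

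Let $F_n=1$ exactly when the single level-$L$ value is $0$. The lower bound for $L$ layers follows from Lemma~\ref{lem:sim}, as in the previous proof.

For the upper bound, level-$1$ positions measure in the embedding. In layer $1$, each level-$2$ position collects the three parities of its child and raises a flag if they disagree. In each layer $\ell<L$, a level-$(\ell+1)$ position obtains $\rho_{t,e}$ by an addressed sum and stores $\alpha_{t,e}\rho_{t,e}$. In layer $L$, the last position sums the level-$L$ products and the flags. (For $L=1$, use Lemma~\ref{lem:upper} directly.) The answer is exact on valid inputs. On an invalid input, some level-$1$ gadget has value $\bot$, so the transformer rejects with probability at least $3/4$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AB} J.~Anders and D.~Browne. Computational power of correlations. \emph{Phys.\ Rev.\ Lett.} 102, 2009.
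\bibitem{AG} E.~Anschuetz and X.~Gao. Arbitrary polynomial separations in trainable quantum machine learning. arXiv:2402.08606.
\bibitem{AHHG} E.~Anschuetz, H.-Y.~Hu, J.-L.~Huang and X.~Gao. Interpretable quantum advantage in neural sequence learning. arXiv:2209.14353.
\bibitem{AKLN} R.~Anselm, S.~Kundu, O.~Lalonde and A.~Nayak. An exponential separation between entanglement-assisted and unassisted one-way quantum communication. arXiv:2610.02099.
\bibitem{ADKS} S.~Arunachalam, A.~Dutt, H.~Krovi and R.~Sengupta. Separating quantum circuits from classical LLMs. arXiv:2608.03962.
\bibitem{BNS} L.~Babai, N.~Nisan and M.~Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J.\ Comput.\ Syst.\ Sci.} 45, 1992.
\bibitem{BBBLL} T.~Bannink, J.~Bri\"et, H.~Buhrman, F.~Labib and T.~Lee. Bounding quantum-classical separations for classes of nonlocal games. arXiv:1811.11068.
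\bibitem{WHKN} A.~Bene Watts, A.~Harrow, G.~Kanwar and A.~Natarajan. Algorithms, bounds, and strategies for entangled XOR games. arXiv:1801.00821.
\bibitem{WKST} A.~Bene Watts, R.~Kothari, L.~Schaeffer and A.~Tal. Exponential separation between shallow quantum circuits and unbounded fan-in shallow classical circuits. \emph{STOC}, 2019.
\bibitem{BGK} S.~Bravyi, D.~Gosset and R.~K\"onig. Quantum advantage with shallow circuits. \emph{Science} 362, 2018.
\bibitem{BBLV} J.~Bri\"et, H.~Buhrman, T.~Lee and T.~Vidick. Multiplayer XOR games and quantum communication complexity with clique-wise entanglement. arXiv:0911.4007.
\bibitem{BV} J.~Bri\"et and T.~Vidick. Explicit lower and upper bounds on the entangled value of multiplayer XOR games. arXiv:1108.5647.
\bibitem{CRSS} A.~Calderbank, E.~Rains, P.~Shor and N.~Sloane. Quantum error correction and orthogonal geometry. \emph{Phys.\ Rev.\ Lett.} 78, 1997.
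\bibitem{CPW} L.~Chen, B.~Peng and H.~Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
\bibitem{DDV} F.~Dav\`i, S.~Dziembowski and D.~Venturi. Leakage-resilient storage. \emph{SCN}, 2010.
\bibitem{GAWCL} X.~Gao, E.~Anschuetz, S.-T.~Wang, J.~I.~Cirac and M.~Lukin. Enhancing generative models via quantum correlations. arXiv:2101.08354.
\bibitem{Gav} D.~Gavinsky. On the quantum communication complexity of total functions. arXiv:2608.18784.
\bibitem{GGMT} W.~T.~Gowers, B.~Green, F.~Manners and T.~Tao. On a conjecture of Marton. \emph{Ann.\ of Math.} 201, 2025. arXiv:2311.05762.
\bibitem{GT} B.~Green and T.~Tao. Linear equations in primes. \emph{Ann.\ of Math.} 171, 2010.
\bibitem{GTHB} O.~G\"uhne, G.~T\'oth, P.~Hyllus and H.~Briegel. Bell inequalities for graph states. \emph{Phys.\ Rev.\ Lett.} 95, 2005.
\bibitem{Man} F.~Manners. True complexity and iterated Cauchy--Schwarz. arXiv:2109.05731.
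\bibitem{PG} D.~P\'erez-Garc\'ia, M.~Wolf, C.~Palazuelos, I.~Villanueva and M.~Junge. Unbounded violation of tripartite Bell inequalities. \emph{Commun.\ Math.\ Phys.} 279, 2008.
\bibitem{Slote} J.~Slote. Parity vs.\ $\mathsf{AC}^0$ with simple quantum preprocessing. \emph{ITCS}, 2024.
\bibitem{VDD} M.~Van den Nest, J.~Dehaene and B.~De Moor. Graphical description of the action of local Clifford transformations on graph states. \emph{Phys.\ Rev.\ A} 69, 2004.
\bibitem{ZD} H.~Zhao and D.-L.~Deng. Entanglement-induced provable and robust quantum learning advantages. arXiv:2410.03094.
\end{thebibliography}

\end{document}
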